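# A Short Proof of the Bias and Variance Formulas for Multivariate Local Fitting with Basis Functions

Claude

*Autonomous unpublished manuscript*

## Summary

Einbeck (2003) obtained the conditional bias and variance of the local least squares fit on a basis $\phi_1(z_1),\dots,\phi_d(z_d)$ by first developing a Taylor theorem for such bases. We show that the ordinary Taylor theorem is enough. One short argument gives bias and variance at both interior and boundary points. We make explicit two conditions that are tacit in the original. The first restricts the shape of the bandwidth matrix, and is met whenever that matrix is diagonal or has bounded condition number. The second requires, at the boundary, a bounded inverse of the kernel moment matrix. Neither can be dropped, and the first is necessary and sufficient for the interior formulas to hold for all admissible bases and kernels.

**Key Words:** Asymptotic bias, bandwidth matrix, equivalent kernel, local least squares.

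## 1 Introduction

Local regression estimates a function at a point by fitting a simple model to the nearby observations. Stone (1977), Cleveland (1979) and Fan (1992) studied lines and polynomials as local models. Ruppert & Wand (1994) found the bias and variance of the multivariate local linear fit with a full bandwidth matrix.

Einbeck (2003) replaced each coordinate $z_j$ by a basis function $\phi_j(z_j)$. His main result (Theorem 3 for the interior, Theorem 4 for the boundary) says that the leading variance is unchanged, while the Hessian in the bias acquires a diagonal correction. The proof establishes a Taylor expansion along curves defined through the inverse basis functions. It then expands and inverts partitioned moment matrices, once for the interior and once for the boundary. Einbeck (2004) also uses an extended Taylor theorem, for univariate power bases.

Our proof subtracts from the regression function the combination of basis functions that has the same value and gradient at the target point. Least squares reproduces this combination exactly, so the bias is unaffected. The ordinary Hessian of what remains is Einbeck's corrected Hessian. After rescaling, the basis is nearly linear on the kernel window, so the weights are nearly those of the local linear fit. Bias and variance then follow from one law of large numbers.

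These ingredients have a history. Reproduction and equivalent kernels are standard tools for polynomial bases; see Ruppert & Wand (1994), Fan & Gijbels (1996) and Loader (1999). Hjort & Jones (1996, Section 4) express the bias of a locally parametric density estimator through the curvature of the difference between the density and its local approximant. They also use a linear change of basis to find the variance. Gozalo & Linton (2000) give formulas of the same type for local nonlinear regression. Our contribution is to assemble these ideas into a short, complete proof of Einbeck's result, and to determine the bandwidth sequences for which its interior version is true. No result from these works is used in the proofs.

Section 2 fixes the notation and Section 3 states the theorem. Section 4 shows why the two tacit conditions are needed. Section 5 extends the argument to bases with interactions, and Section 6 compares the proofs. Conditions and proofs are in the Appendix, where B.1 contains the entire proof of the main theorem.

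## 2 Locally weighted regression on a basis

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$. Put $m(z)=E(Y|X=z)$, $\sigma^2(z)=\mathrm{Var}(Y|X=z)$ and $\mathbb X=(X_1,\dots,X_n)$. Let $K$ be a kernel, $H=H_n$ a nonrandom symmetric positive definite matrix with determinant $|H|$, and $\Phi=(\phi_1,\dots,\phi_q)^T$ a vector of basis functions.

The estimator $\hat m(x)$ is the component $\hat\alpha_0$ of the solution to the normal equations of

$$\sum_{i=1}^n\big\{Y_i-\alpha_0-\alpha^T(\Phi(X_i)-\Phi(x))\big\}^2K(U_i),\qquad U_i=H^{-1/2}(X_i-x).\tag{1}$$

Under our conditions this solution exists and is unique with probability tending to one. All expansions refer to that event.

The target point $x\in\mathrm{supp}(f)$ is of one of two kinds. In the *interior case*, $x=x_0$ is a fixed interior point of $\mathrm{supp}(f)$. In the *boundary case*, $x=x_0+H^{1/2}c$, where $x_0$ is a fixed boundary point and $c\in\mathrm{supp}(K)$ is fixed. With $\bar u=(1,u^T)^T$, define

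$$\mathcal D=\{u\in\mathrm{supp}(K):x+H^{1/2}u\in\mathrm{supp}(f)\},$$

$$M_x=\int_{\mathcal D}\bar u\bar u^TK(u)\,du,\qquad N_x=\int_{\mathcal D}\bar u\bar u^TK^2(u)\,du.$$

The equivalent kernel of the local linear fit is

$$K^*(u)=e_1^TM_x^{-1}\bar u\,K(u),\qquad e_1=(1,0,\dots,0)^T.\tag{2}$$

## 3 Bias and variance for bases without interactions

In this section and the next, $q=d$ and $\phi_j$ depends on the $j$th coordinate only. Set

$$N_m(x)=\nabla^2m(x)-\mathrm{diag}\left(\frac{\phi_j''(x_j)}{\phi_j'(x_j)}\,\partial_jm(x)\right)_{1\le j\le d}.$$

**Theorem 1** (cf. Einbeck 2003, Theorems 3 and 4).
*Assume (A1) to (A3), (A5) and (A6) of Appendix A, with a twice continuously differentiable basis for the statements on bias. In the interior case,*

$$\mathrm{Bias}(\hat m(x)|\mathbb X)=\tfrac12\mu_2\,\mathrm{tr}(HN_m(x))+o_P(\mathrm{tr}\,H),\tag{3}$$

$$\mathrm{Var}(\hat m(x)|\mathbb X)=\frac{\sigma^2(x)}{nf(x)|H|^{1/2}}\,\nu_0\,(1+o_P(1)),\tag{4}$$

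*where $\nu_0=\int K^2$. In the boundary case, if (A4) also holds,*

$$\mathrm{Bias}(\hat m(x)|\mathbb X)=\tfrac12\int_{\mathcal D}K^*(u)\,u^TH^{1/2}N_m(x)H^{1/2}u\,du+o_P(\mathrm{tr}\,H),\tag{5}$$

$$\mathrm{Var}(\hat m(x)|\mathbb X)=\frac{\sigma^2(x)}{nf(x)|H|^{1/2}}\left(\int_{\mathcal D}K^*(u)^2\,du+o_P(1)\right).\tag{6}$$

The integral in (6) equals $e_1^TM_x^{-1}N_xM_x^{-1}e_1$. Thus (3) to (6) are exactly Einbeck's formulas (11), (12), (14) and (15).

Two conditions need comment. Condition (A6) restricts the numbers

$$\kappa_j=\{H_{jj}(H^{-1})_{jj}\}^{1/2},\qquad j=1,\dots,d,$$

and holds in particular when they are bounded. For diagonal $H$ they equal one, and in general $\kappa_j^2$ is at most the condition number of $H$. Ruppert & Wand (1994), to whom Einbeck refers for the interpretation of his conditions, assume a bounded condition number. Einbeck's printed list omits this assumption, and (A6) is weaker than it.

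Condition (A4) requires $M_x^{-1}=O(1)$. The original proof needs this when it inverts a perturbation of $M_x$, and appeals there to a convex set inside the support. The following proposition supplies that link.

**Proposition 1.**
*In the boundary case, assume (A1) and (A3), let $K\ge0$, and let $H$ have bounded condition number. Suppose that $x_0$ lies in a convex set $\mathcal C$ with nonempty interior and $\inf_{\mathcal C}f>0$. Then (A4) holds if $K$ is positive near $-c$. It also holds if $K$ is positive near $0$ and $x\in\mathcal C$ for large $n$.*

## 4 Examples

**A narrow oblique window.** Let $X$ be uniform on $[-1,1]^2$, and take

$$x=0,\qquad\sigma^2\equiv1,\qquad m(z)=z_2^2,\qquad\phi_1(z_1)=z_1+z_1^2,\qquad\phi_2(z_2)=z_2.$$

Write $u=(s+t,s-t)^T$, and let $K$ be the uniform density on the square $|s|,|t|\le1$. Define $H$ by

$$H^{1/2}u=(\eta s+\eta^2t,\ \eta s-\eta^2t)^T,\qquad\eta=n^{-1/6}.$$

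All printed assumptions of Einbeck's Theorem 3 hold. On the window, however,

$$\phi_2/\eta\to s,\qquad(\phi_1-\phi_2)/\eta^2\to2t+s^2,$$

so the fit retains a quadratic term in the limit. We verify in B.3 that the bias is asymptotically $15/16$ times the leading term of (3), and the variance $69/64$ times that of (4).

Some restriction on the shape of $H$ is therefore unavoidable. The next theorem shows that (A6) is the exact one.

**Theorem 2.**
*Fix a bandwidth sequence satisfying (A3). Consider the interior case, with all kernels and models that satisfy (A1) and (A2).*

*(i) Formulas (3) and (4) hold for all of these and all twice continuously differentiable bases satisfying (A5) if and only if $\kappa_jH_{jj}^{1/2}\to0$ for every $j$.*

*(ii) Formula (4) holds for all of these and all continuously differentiable bases satisfying (A5) if and only if $\kappa_j=O(1)$ for every $j$.*

**A narrow window at a corner.** The convex set alone cannot replace (A4). Let $X$ be uniform on the triangle $0\le z_1\le z_2\le1$, let $x=0$, and let $K$ be uniform on the unit disc. Take $H^{1/2}=\mathrm{diag}(\eta,\eta^2)$ with $\eta=n^{-2/7}$. The support is convex, and (A3) and (A6) hold. Yet the expected number of observations in the window is at most $n\eta^4\to0$. The estimator is thus undefined with probability tending to one.

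## 5 Bases with interactions

The absence of interactions plays little part in the proof. For general $\phi_j:\mathbb R^d\to\mathbb R$, put $D_x=(\nabla\phi_1(x),\dots,\nabla\phi_q(x))$ and

$$A=\begin{pmatrix}1&0\\0&B\end{pmatrix},\qquad B=(\mathrm{tr}\,H)^{-1/2}H^{1/2}D_x.$$

**Theorem 3.**
*Assume (A1) to (A3), and let $H$ have bounded condition number. Let $\Phi$ be continuously differentiable at $x_0$, with $D_{x_0}$ of rank $q$. In the boundary case assume (A4), and also $K\ge0$ if $q<d$. Then, in both cases, (6) holds with*

$$K^*(u)=e_1^T(A^TM_xA)^{-1}A^T\bar u\,K(u).\tag{7}$$

*Suppose further that $\Phi$ is twice continuously differentiable at $x_0$ and that $\nabla m(x)=D_x\beta$ for some $\beta=\beta(x)$. The latter is automatic when $q=d$. Then (5) holds with the kernel (7) and*

$$N_m(x)=\nabla^2m(x)-\sum_{j=1}^q\beta_j\nabla^2\phi_j(x).$$

*The kernel (7) equals $K$ in the interior case, and equals (2) when $q=d$.*

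The variance statement corresponds to Theorem 1 of Einbeck (2003), where the rank condition is needed for the inverse in his formula (8) to exist. That formula has $D_x$ in place of $B$. The two versions agree if $q=d$ or if $H$ is a multiple of the identity. The bias for bases with interactions was left open in that paper.

## 6 Discussion

The proof in B.1 dispenses with the generalized Taylor theorem, the inverse function theorem and the inversion of partitioned matrices. The interior case is a substitution in the general formula. The proof also uses only the two derivatives that the theorem assumes, whereas the expansion (10) on which Einbeck's proof rests has a remainder involving third derivatives.

Theorem 1 does not follow merely by substituting $Z=\Phi(X)$ in the local linear theory. In the variable $Z$, the weights no longer come from a fixed kernel and a bandwidth matrix. The first example of Section 4 shows that this distortion can alter the leading terms.

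## Appendix

## A Regularity conditions

A function is called $k$ times continuously differentiable at $x_0$ if its partial derivatives up to order $k$ exist near $x_0$ and are continuous at $x_0$. In the boundary case the target point moves, so local assumptions are placed at its limit $x_0$.

**(A1)** $K$ is measurable, bounded and compactly supported. In the interior case, moreover, $\int K=1$, $\int uK(u)\,du=0$ and $\int uu^TK(u)\,du=\mu_2I_d$ with $\mu_2\ne0$.

**(A2)** As functions on $\mathrm{supp}(f)$, both $f$ and $\sigma^2$ are continuous and positive at $x_0$. The function $m$ is twice continuously differentiable at $x_0$.

**(A3)** $H\to0$ and $n|H|^{1/2}\to\infty$.

**(A4)** $M_x$ is invertible for large $n$, and $M_x^{-1}=O(1)$.

**(A5)** Each $\phi_j$ is continuously differentiable at $x_{0j}$, and $\phi_j'(x_{0j})\ne0$.

**(A6)** Either $\kappa_j=O(1)$ for all $j$, or the basis is twice continuously differentiable at $x_0$ and $\kappa_jH_{jj}^{1/2}\to0$ for all $j$.

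## B Proofs

We use Taylor's theorem in its usual form. If $g$ is $k$ times continuously differentiable at $x_0$, then $g(x+t)$ differs from its Taylor polynomial of order $k$ about $x$ by $o(\|t\|^k)$ as $(x,t)\to(x_0,0)$. Order symbols for functions of $u$ are uniform over $\mathcal D$.

### B.1 Proof of Theorem 1

In the interior case $\mathcal D=\mathrm{supp}(K)$ for large $n$, so that $M_x=\mathrm{diag}(1,\mu_2I_d)$ and $K^*=K$. Then (A4) holds, and (5) and (6) become (3) and (4). It therefore suffices to prove (5) and (6) under (A4), which we do for both cases at once.

**Averages.** Put $z(u)=x+H^{1/2}u$, $a_n=nf(x)|H|^{1/2}$ and

$$\langle g\rangle=a_n^{-1}\sum_{i:\,U_i\in\mathcal D}g(U_i).$$

For nonrandom, uniformly bounded, measurable $g=g_n$,

$$\tilde g=g+o_P(1)\quad\text{implies}\quad\langle\tilde g\rangle=\int_{\mathcal D}g(u)\,du+o_P(1).\tag{8}$$

Indeed,

$$E\langle g\rangle=\int_{\mathcal D}g(u)\frac{f(z(u))}{f(x)}\,du=\int_{\mathcal D}g(u)\,du+o(1),\qquad\mathrm{Var}\langle g\rangle\le a_n^{-1}E\langle g^2\rangle\to0,$$

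and $|\langle\tilde g-g\rangle|\le\langle1\rangle\sup_{\mathcal D}|\tilde g-g|=o_P(1)$.

**Weights.** With $P_x=\mathrm{diag}(\phi_j'(x_j))$, rescale the basis to

$$v(u)=H^{-1/2}P_x^{-1}\{\Phi(z(u))-\Phi(x)\}.$$

The $j$th coordinate of $H^{1/2}u$ is $O(H_{jj}^{1/2})$. Taylor's theorem therefore gives $v(u)=u+H^{-1/2}\rho$, where $\rho_j=o(H_{jj}^{1/2})$, and $\rho_j=O(H_{jj})$ for a twice continuously differentiable basis. The $j$th column of $H^{-1/2}$ has length $\kappa_jH_{jj}^{-1/2}$, so (A6) yields $v(u)=u+o(1)$.

Let $b=(1,v^T)^T$ and $G=\langle Kbb^T\rangle$. By (8), $G=M_x+o_P(1)$. By (A4), $G$ is then invertible with probability tending to one, and $G^{-1}=M_x^{-1}+o_P(1)$. An invertible linear change of the nonconstant regressors in (1) preserves the intercept. Hence

$$\hat m(x)=a_n^{-1}\sum_{i:\,U_i\in\mathcal D}w(U_i)Y_i,\qquad w=e_1^TG^{-1}b\,K=K^*+o_P(1).\tag{9}$$

**Asymptotic variance.** By (9),

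$$\mathrm{Var}(\hat m(x)|\mathbb X)=a_n^{-1}\langle w^2\,(\sigma^2\circ z)\rangle.$$

Since $K^*$ is uniformly bounded and $\sigma^2(z(u))=\sigma^2(x)+o(1)$, formula (6) follows from (8).

**Asymptotic bias.** Let $\beta=P_x^{-1}\nabla m(x)$, which is bounded, and

$$r=m-m(x)-\beta^T\{\Phi-\Phi(x)\}.$$

The function $m-r$ belongs to the model (1), with intercept $m(x)$, and is therefore fitted exactly. Thus

$$\mathrm{Bias}(\hat m(x)|\mathbb X)=\langle w\,(r\circ z)\rangle.$$

By construction $r(x)=0$, $\nabla r(x)=0$ and $\nabla^2r(x)=N_m(x)$. Taylor's theorem, applied to $m$ and the $\phi_j$, gives

$$\frac{r(z(u))}{\mathrm{tr}\,H}=\frac{u^TH^{1/2}N_m(x)H^{1/2}u}{2\,\mathrm{tr}\,H}+o(1).$$

The first term on the right is uniformly bounded. Multiplying by $w=K^*+o_P(1)$ and applying (8) proves (5). ∎

### B.2 Proof of Proposition 1

Take $u_0=-c$ or $u_0=0$, according to the hypothesis. Then $y=x+H^{1/2}u_0\in\mathcal C$, and $K>0$ on a closed ball $\mathcal B$ centred at $u_0$.

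Fix a ball in $\mathcal C$, with centre $a$ and radius $\delta$. Put $\tau=\varepsilon\lambda_{\min}(H)^{1/2}$. By convexity, for large $n$ the ball with centre $y+\tau(a-y)$ and radius $\tau\delta$ lies in $\mathcal C\subset\mathrm{supp}(f)$. For small fixed $\varepsilon>0$, its image under $z\mapsto H^{-1/2}(z-x)$ lies in $\mathcal B$, and hence in $\mathcal D$. Because the condition number is bounded, this image contains a ball $\mathcal B_n$ of fixed positive radius.

For every unit vector $\xi$ we obtain

$$\xi^TM_x\xi\ge\int_{\mathcal B_n}(\xi^T\bar u)^2K(u)\,du.$$

The right side is a positive continuous function of $\xi$ and the centre of $\mathcal B_n$, on the compact set where $\|\xi\|=1$ and $\mathcal B_n\subset\mathcal B$. It is therefore bounded away from zero. ∎

### B.3 Proof of Theorem 2 and of the first example

Sufficiency is part of Theorem 1. For the counterexamples, let $X$ be uniform on $[-1,1]^d$, $x=0$ and $\sigma^2\equiv1$. Let $K$ be a uniform density, and let $U$ have density $K$.

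Suppose that invertible linear transforms $v$ of $\Phi(z(u))-\Phi(0)$ converge uniformly to a bounded function $v_\infty$. Suppose also that $v_\infty(U)$ has mean $\gamma$ and nonsingular covariance $\Gamma$. Form $G$ and $w$ from $v$ as in B.1. Since $K^2=\nu_0K$, (8) gives

$$\frac{a_n}{\nu_0}\mathrm{Var}(\hat m(0)|\mathbb X)=e_1^TG^{-1}e_1\ \xrightarrow{P}\ 1+\gamma^T\Gamma^{-1}\gamma.\tag{10}$$

Thus (4) fails whenever $\gamma\neq0$.

**The first example.** Here $s$ and $t$ are independent and uniform on $[-1,1]$, and $v_\infty=(s,2t+s^2)^T$. Hence $\gamma=(0,1/3)^T$ and $\Gamma=\mathrm{diag}(1/3,64/45)$, so the limit in (10) is $69/64$.

Further, $m(z(u))/\eta^2\to s^2$. By (8), the bias divided by $\eta^2$ tends in probability to the intercept in the population regression of $s^2$ on $v_\infty$. This intercept is

$$\frac13-\frac13\cdot\frac{4/45}{64/45}=\frac5{16}.$$

Formula (3), with $\mu_2=2/3$ and $H_{22}\sim\eta^2/2$, would give $1/3$.

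**Necessity.** Let $K$ be uniform on the unit ball. Fix an index $j$ at which the condition in (i) or (ii) fails, and write $h=H_{jj}^{1/2}$ and $\kappa=\kappa_j$. Take $\phi_j(t)=t+R(t)$ with $R(0)=R'(0)=0$, and let the other basis functions be the identity. The function $v$ of B.1 is then

$$v(u)=u+\theta\,\kappa h^{-1}R(h\,\omega^Tu),$$

where $\theta$ and $\omega$ are the normalized $j$th columns of $H^{-1/2}$ and $H^{1/2}$. We choose $R$ so that, along a subsequence,

$$\kappa h^{-1}R(hs)\to\psi(s)\quad\text{uniformly for }|s|\le1,\tag{11}$$

with $\psi$ continuous, even, nonnegative and not identically zero.

If $\kappa h\to\lambda\in(0,\infty)$ along a subsequence, take $R(t)=t^2/\lambda$ and $\psi(s)=s^2$.

Otherwise there is a subsequence $(h_k,\kappa_k)_{k\ge1}$ of the pairs $(h,\kappa)$ with $\kappa_k\to\infty$, and with $\kappa_kh_k\to\infty$ in case (i). Thin it so that $\kappa_k$ increases and $h_{k+1}\le h_k/(k+1)$. Choose a smooth, even, nonzero $\psi\ge0$ supported in $\{1/2<|s|<1\}$, and put

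$$R(t)=\sum_{k\ge1}\frac{h_k}{\kappa_k}\,\psi(t/h_k).$$

The summands have disjoint supports. On the $k$th support, $R(t)/t$ and $R'(t)$ are $O(1/\kappa_k)$, while $R'(t)/t$ and $R''(t)$ are $O(1/(\kappa_kh_k))$. Hence $R\in C^1$ with $R(0)=R'(0)=0$, and $R\in C^2$ in case (i). In $\kappa_kh_k^{-1}R(h_ks)$ with $|s|\le1$, the earlier summands vanish and the later ones contribute at most $\max\psi/(k+1)$. This proves (11).

Along a further subsequence, $\theta$ and $\omega$ converge to unit vectors, which we denote by the same letters. Then $v_\infty(u)=u+\theta\psi(\omega^Tu)$, so $\gamma=\theta\,E\psi(\omega^TU)\ne0$. As $\psi$ is even,

$$\Gamma=\mu_2I_d+\mathrm{Var}\{\psi(\omega^TU)\}\,\theta\theta^T,$$

which is positive definite. By (10), formula (4) fails. ∎

### B.4 Proof of Theorem 3

In B.1 use instead

$$v(u)=(\mathrm{tr}\,H)^{-1/2}\{\Phi(z(u))-\Phi(x)\}=B^Tu+o(1).$$

Then $b=A^T\bar u+o(1)$ and $G=A^TM_xA+o_P(1)$. The assumptions on rank and condition number keep the $q$ singular values of $B$ bounded and bounded away from zero. It follows that $(A^TM_xA)^{-1}=O(1)$ in each of the three situations:

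- In the interior case, $A^TM_xA=\mathrm{diag}(1,\mu_2B^TB)$, and (7) reduces to $K$.
- If $q=d$, then $A^{-1}=O(1)$, and (7) reduces to (2).
- If $K\ge0$, then $M_x$ is uniformly positive definite by (A4).

Thus (9) holds with the kernel (7), and the variance step of B.1 is unchanged. For the bias, $\beta=(D_x^TD_x)^{-1}D_x^T\nabla m(x)$ is bounded. The function $r$ formed with this $\beta$ again satisfies $r(x)=0$, $\nabla r(x)=0$ and $\nabla^2r(x)=N_m(x)$, so the bias step is unchanged as well. ∎

## References

Cleveland, W. S. (1979). Robust locally weighted regression and smoothing scatterplots. *J. Amer. Statist. Assoc.* **74**, 829–836.

Einbeck, J. (2003). Multivariate local fitting with general basis functions. *Computational Statistics* **18**, 185–203.

Einbeck, J. (2004). Local fitting with a power basis. *REVSTAT* **2**, 101–126.

Fan, J. (1992). Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **87**, 998–1004.

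Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* London: Chapman & Hall.

Gozalo, P. and Linton, O. (2000). Local nonlinear least squares: Using parametric information in nonparametric regression. *J. Econometrics* **99**, 63–106.

Hjort, N. L. and Jones, M. C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* **24**, 1619–1647. Also arXiv:2604.18657.

Loader, C. (1999). *Local Regression and Likelihood.* New York: Springer.

Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22**, 1346–1370.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5**, 595–645.
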